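# A SHORT PROOF OF THE OPTIMALITY OF INDEX POLICIES FOR MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Burnetas and Katehakis (1997) on the adaptive control of finite irreducible Markov decision processes. The assumptions and the exact regret constant are those of the original, and all of the original policies are covered. A counting argument replaces the analysis of successive policy improvements, and one integrable random variable controls all estimation errors. The proof also shows that the forced selections in the original policies can be omitted.

**1. Introduction.** Suppose that a finite Markov decision process (MDP) is irreducible under every deterministic stationary policy, and that only the support of its transition law $P$ is known. Burnetas and Katehakis (1997), hereafter BK, showed that every uniformly fast policy has $N$-period regret at least $(\mathbf M(P)+o(1))\log N$, for an explicit constant $\mathbf M(P)$. They also showed that a class $C_R$ of index policies attains this bound. Their result, which extends the bandit theory of Lai and Robbins (1985), is contained in Theorem 1 below.

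The lower bound already has a short proof. The method is that of Kaufmann, Cappé and Garivier (2016) and Garivier, Ménard and Stoltz (2019), applied to MDPs by Ok, Proutiere and Tranos (2018); see also Balsubramani (2026). We include it for completeness.

The difficulty lies in the upper bound, where one must show that the frequently sampled actions come to include an optimal policy. BK split time into one interval for each deterministic policy, plus an initial one. They use forced selections to keep the gain of the frequently sampled actions from decreasing, and they prove a strict improvement in each interval until the optimum is reached.

Later work has mostly changed the policy. Tewari and Bartlett (2007) obtained a simpler proof for a related index, at the price of a larger constant. Ok et al. (2018) keep the forced selections and come within a factor $1+\gamma$ of the lower bound, under regularity conditions. Pirutinsky (2020) gives general conditions for optimality up to a constant factor. Pesquerel and Maillard (2022) attain the exact constant with a different index, whose analysis again rests on policy improvement. Boone (2025) treats communicating MDPs with a more elaborate algorithm.

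The proof given here uses neither policy improvement nor monotonicity of the gain. Among the first $k$ periods, only $O(\log^2k)$ use a rarely sampled action or move a sampling threshold. Most short blocks of time therefore contain no such period. In such a block the index rule itself verifies the full optimality equations, so every action taken there is optimal. This argument (Lemma 3 and Proposition 3) replaces Lemmas 7–9 and Proposition 5 of BK. Its dichotomy between acting well and meeting a rarely sampled action is in the spirit of Kearns and Singh (2002).

Estimation errors are handled by Lemma 2, which replaces Lemmas 4–6 and Proposition 4 of BK. Bounding the duration of underestimation by an exponential of the empirical divergence is a technique of Honda and Takemura (2015), applied to Bernoulli confidence indices by Honda (2019). We combine it with the method of types and with a mixing step like that in the regularity estimates of Garivier, Hadiji, Ménard and Stoltz (2022).

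No result of BK is used. We quote only the existence of a solution to the optimality equations and textbook properties of the Kullback–Leibler information. The model is set up in §2, and the policies and the theorem are stated in §3. Two standard facts about arbitrary policies are proved in §4. The lower and upper bounds occupy §§5 and 6, and §7 records some further consequences. One elementary lemma is proved in Appendix A.

**2. The model.** The state space is $S=\{1,\dots,s\}$. State $x$ has a finite action set $A(x)$. Action $a\in A(x)$ earns a known reward $r(x,a)$, and the next state is drawn from an unknown probability vector $p_x(a)$ with known support $S^+(x,a)$. Let $\Theta(x,a)$ be the set of probability vectors with exactly this support. Put $\mathscr P=\prod_{(x,a)}\Theta(x,a)$ and $\mathscr A=\prod_xA(x)$. The following holds throughout.

ASSUMPTION (A). The law $P=[p_x(a)]$ lies in $\mathscr P$, and the supports make the matrix $P(f)$ with rows $p_x(f(x))$ irreducible for each $f\in\mathscr A$.

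Let $X_t,A_t$ be the state and action in period $t\ge0$, and let $\omega_t=(X_0,A_0,\dots,X_t)$. A policy chooses $A_t$ from $\omega_t$, possibly at random. It is *adaptive* if the same rule is used for every $P$. We write $\mathbf P,\mathbf E$ for probability and expectation under the law $P$, the policy at hand and a fixed initial state $x_0$.

We realize the process from independent variables $Y_j(x,a)$, $j\ge1$, with distributions $p_x(a)$: the $j$th use of $(x,a)$ leads to state $Y_j(x,a)$.

Let $\|\cdot\|$ be the $\ell_1$ norm, $qh=\sum_yq_yh(y)$ and $\mathbf I(p,q)=\sum_yp_y\log(p_y/q_y)$. On the closed simplex, $\mathbf I$ is jointly lower semicontinuous and is convex in $q$. It does not increase when outcomes are merged, and it satisfies Pinsker's inequality $\mathbf I(p,q)\ge\|p-q\|^2/2$ (see Cover and Thomas 2006). We use the conventions $\inf\varnothing=\infty$ and $1/\infty=0$.

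*2.1. Unobservable quantities.* For a product $\mathscr D=\prod_xD(x)$ of nonempty sets $D(x)\subseteq A(x)$, the *restricted optimality equations* are

$$g+h(x)=\max_{a\in D(x)}\{r(x,a)+p_x(a)h\},\quad x\in S,\qquad h(1)=0.\tag{2.1}$$

Under Assumption (A) they have a solution (Puterman 1994, §8.4), which is unique by Lemma 1 below. Denote its vector part by $h(P,\mathscr D)$ and the set of maximizers at $x$ by $O(x;P,\mathscr D)$. For $\mathscr D=\mathscr A$ write $g^*$, $h^*$ and $O(x;P)$, and call the actions in $O(x;P)$ *optimal*. Put

$$\mathscr L^*(x)=g^*+h^*(x),\qquad \phi^*(x,a)=\mathscr L^*(x)-r(x,a)-p_x(a)h^*.$$

Thus $\phi^*\ge0$, with equality exactly at optimal actions.

Let $a\notin O(x;P)$. For $q\in\Theta(x,a)$, let $Q$ be the law obtained from $P$ by replacing the row $p_x(a)$ with $q$. Define

$$\Delta\Theta(x,a)=\{q\in\Theta(x,a):O(x;Q)=\{a\}\},\qquad \mathbf K(x,a)=\inf_{q\in\Delta\Theta(x,a)}\mathbf I(p_x(a),q),$$

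$$\mathbf M(P)=\sum_x\sum_{a\notin O(x;P)}\frac{\phi^*(x,a)}{\mathbf K(x,a)}.$$

Only the *critical* pairs, those with $\Delta\Theta(x,a)\ne\varnothing$, contribute to the sum. For $\epsilon>0$ we also use the relaxation

$$\mathbf K_\epsilon(x,a)=\inf\{\mathbf I(v,q):v,q\in\Theta(x,a),\ \|v-p_x(a)\|\le\epsilon,\ r(x,a)+qh^*\ge\mathscr L^*(x)-3\epsilon\}.$$

The next lemma is proved in Appendix A. Part (ii) is due to BK.

LEMMA 1. (i) *The solution of* (2.1) *is unique, and it is a continuous function of the rows $p_x(a)$, $x\in S$, $a\in D(x)$.*

(ii) *If $a\notin O(x;P)$, then $\Delta\Theta(x,a)=\{q\in\Theta(x,a):r(x,a)+qh^*>\mathscr L^*(x)\}$ and $\mathbf K(x,a)>0$.*

(iii) *If $a\notin O(x;P)$, then $\mathbf K_\epsilon(x,a)\to\mathbf K(x,a)\in(0,\infty]$ as $\epsilon\downarrow0$.*

*2.2. Optimality criteria.* Let $V_N^\pi=\mathbf E\sum_{t<N}r(X_t,A_t)$ under policy $\pi$. The *regret* is $R_N^\pi(x_0,P)=\sup_{\pi'}V_N^{\pi'}-V_N^\pi$, the supremum being over all policies.

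The class $C_F$ of *uniformly fast* policies consists of the adaptive $\pi$ with $R_N^\pi(x_0,P)=o(N^\alpha)$ for all $\alpha>0$, $P$ and $x_0$. The class $C_M$ consists of those $\pi_0\in C_F$ for which

$$\limsup_{N\to\infty}R_N^{\pi_0}(x_0,P)/R_N^\pi(x_0,P)\le1$$

for all $\pi\in C_F$, all $x_0$, and all $P$ with $\mathbf M(P)>0$.

*2.3. Estimators.* Let $T_k(x)$ and $T_k(x,a)$ count the occurrences of $x$ and of $(x,a)$ in periods $0,\dots,k-1$. Let $d=|S^+(x,a)|$, and let $n_y$ count the occurrences of $y$ among $Y_1(x,a),\dots,Y_n(x,a)$. The estimator of BK is the vector $\hat p_x^n(a)\in\Theta(x,a)$ with entries

$$\hat p^n_{xy}(a)=\frac{n_y+1}{n+d},\qquad y\in S^+(x,a).$$

The estimated law $\hat P^k\in\mathscr P$ has rows $\hat P^k_x(a)=\hat p_x^{T_k(x,a)}(a)$.

**3. The index policies and the main theorem.** Read $\log^20$ as $0$, and let $\ell(n)=\lceil\log^2n\rceil$. In period $k\ge1$ the *frequently sampled* actions are

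$$D_k(x)=\{a:T_k(x,a)\ge\log^2T_k(x)\}=\{a:T_k(x,a)\ge\ell(T_k(x))\}.$$

Should this set be empty, replace it by $A(x)$; any other convention would serve as well. Let $\mathscr D_k=\prod_xD_k(x)$ and $\hat h^k=h(\hat P^k,\mathscr D_k)$. The confidence set and the *index* of a pair are

$$F_k(x,a)=\{q\in\Theta(x,a):T_k(x,a)\,\mathbf I(\hat P_x^k(a),q)\le\log k\},$$

$$\mathbf U_k(x,a)=\sup\{r(x,a)+q\hat h^k:q\in F_k(x,a)\}.$$

At the current state $x=X_k$, let

$$\Gamma_1(k)=\{a\in O(x;\hat P^k,\mathscr D_k):T_k(x,a)<\log^2T_k(x)+1\},$$

and let $\Gamma_2(k)$ be the set of actions in $A(x)$ with the largest index.

A policy in the class $C_R$ of BK makes a *forced selection* from $\Gamma_1(k)$ when $\Gamma_1(k)=O(x;\hat P^k,\mathscr D_k)$. In all other periods it selects from $\Gamma_2(k)$. We need only the weaker property

$$A_k\in\Gamma_1(k)\cup\Gamma_2(k),\qquad k\ge1.\tag{3.1}$$

Let $C_I\supseteq C_R$ be the class of adaptive policies satisfying (3.1). The theorem of BK is the following statement with $C_R$ in place of $C_I$.

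THEOREM 1. *Let Assumption* (A) *hold, and let $P\in\mathscr P$ and $x_0\in S$.*

(i) *Every $\pi\in C_F$ satisfies $\liminf_{N\to\infty}R_N^\pi(x_0,P)/\log N\ge\mathbf M(P)$.*

(ii) *Every $\pi_0\in C_I$ satisfies $\limsup_{N\to\infty}R_N^{\pi_0}(x_0,P)/\log N\le\mathbf M(P)$.*

(iii) *Every $\pi_0\in C_I$ satisfies $R_N^{\pi_0}(x_0,P)=\mathbf M(P)\log N+o(\log N)$.*

(iv) $C_I\subseteq C_M$.

PROOF. Proposition 1 expresses the regret through the expected counts of nonoptimal pairs. Theorems 2 and 3 bound these counts from below and above, which gives (i) and (ii). Since (ii) holds for every $P$ and $x_0$, we have $C_I\subseteq C_F$. Hence (i) applies to $\pi_0$, and (iii) follows. When $\mathbf M(P)>0$, comparing (iii) with (i) gives the inequality required for (iv). □

**4. The regret and the state frequencies.** Both results of this section hold for an arbitrary policy. The first is due to BK. We give the usual telescoping proof, as in Boone and Maillard (2025).

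PROPOSITION 1. $R_N^\pi(x_0,P)=\sum_{(x,a)}\phi^*(x,a)\,\mathbf ET_N(x,a)+O(1)$.

PROOF. By the definition of $\phi^*$,

$$\mathbf E\,r(X_t,A_t)=g^*+\mathbf Eh^*(X_t)-\mathbf Eh^*(X_{t+1})-\mathbf E\phi^*(X_t,A_t).$$

Summation gives $V_N^\pi=Ng^*-\sum\phi^*(x,a)\mathbf ET_N(x,a)+O(1)$, uniformly in $\pi$. The sum is nonnegative, and it vanishes for a policy that takes only optimal actions. Hence $\sup_\pi V_N^\pi=Ng^*+O(1)$. □

For $k\ge2$, let $E_k$ be the event that every block of $\ell(k)$ consecutive periods in $\{0,\dots,k-1\}$ contains a visit to every state. On $E_k$,

$$T_t(x)\ge\lfloor t/\ell(k)\rfloor,\qquad x\in S,\ t\le k.\tag{4.1}$$

A bar over an event denotes its complement.

PROPOSITION 2. $\mathbf P(\bar E_k)=O(k^{-2})$.

PROOF. Fix $y\in S$ and put $S_0=\{y\}$. Form $S_{j+1}$ by adding to $S_j$ each state from which every action leads into $S_j$ with positive probability. If $S_{j+1}=S_j\ne S$, then each state outside $S_j$ has an action that avoids $S_j$, contrary to irreducibility. Thus $S_{s-1}=S$.

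Let $\theta$ be the least positive entry of $P$. From a state in $S_{j+1}\setminus S_j$, the process enters $S_j$ with probability at least $\theta$, whatever the action. So, given any history $\omega_t$, the state $y$ occurs among $X_t,\dots,X_{t+s-1}$ with probability at least $\theta^s$. A union bound over states and blocks gives

$$\mathbf P(\bar E_k)\le sk(1-\theta^s)^{\lfloor\ell(k)/s\rfloor}=O(k^{-2}).\qquad\square$$

**5. The lower bound for the regret.** The argument of this section follows Garivier, Ménard and Stoltz (2019) and Ok et al. (2018).

THEOREM 2. *If $\pi\in C_F$ and $a\notin O(x;P)$, then $\liminf_{N\to\infty}\mathbf ET_N(x,a)/\log N\ge1/\mathbf K(x,a)$.*

PROOF. We may suppose that the pair is critical. Take $q\in\Delta\Theta(x,a)$ with its modified law $Q$, and let $\mathbf P,\mathbf Q$ be the distributions of $\omega_N$ under $P,Q$. In their likelihood ratio, all factors cancel except those for transitions out of $(x,a)$. Each of these contributes $\mathbf I(p_x(a),q)$ in conditional expectation to the log likelihood ratio under $\mathbf P$.

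Let $H=\{T_N(x,a)\le\sqrt N\}$. Merging the histories into $H$ and $\bar H$, and bounding the binary entropy by $\log2$, we get

$$\mathbf ET_N(x,a)\,\mathbf I(p_x(a),q)=\mathbf I(\mathbf P,\mathbf Q)\ge\mathbf P(H)\log\frac1{\mathbf Q(H)}-\log2.\tag{5.1}$$

Fix $\alpha\in(0,1/2)$. By Proposition 1, under either law, each action that is nonoptimal for that law has expected count $o(N^\alpha)$. Markov's inequality therefore gives $\mathbf P(H)\to1$.

On $H\cap E_N$, actions other than $a$ are taken at $x$ at least $\lfloor N/\ell(N)\rfloor-\sqrt N$ times, which exceeds $N^{1-\alpha}$ for large $N$. All these actions are nonoptimal under $Q$. By Markov's inequality and Proposition 2, for large $N$,

$$\mathbf Q(H)\le\mathbf Q(\bar E_N)+o(N^{2\alpha-1})\le N^{2\alpha-1}.$$

By (5.1), the lower limit in the theorem is at least $(1-2\alpha)/\mathbf I(p_x(a),q)$. Let $\alpha\downarrow0$ and take the supremum over $q$. □

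**6. Optimality of the index policies.** Fix $\pi_0\in C_I$ and $P\in\mathscr P$, and write

$$\mathscr L_{\mathscr D}(x,a)=r(x,a)+p_x(a)h(P,\mathscr D).$$

There are finitely many of these numbers. Fix $\epsilon>0$ so small that any two of them are either equal or more than $2\epsilon$ apart, and that $\mathbf K_\epsilon(x,a)>0$ for all nonoptimal pairs.

By Lemma 1(i), we can then fix $0<\eta<\min(\epsilon,1)$ with the following property. For every $\mathscr D$, if the rows of $P'\in\mathscr P$ for the actions in $\mathscr D$ are within $3\eta$ of those of $P$, then

$$|q'h(P',\mathscr D)-qh(P,\mathscr D)|\le\epsilon\quad\text{for all probability vectors with }\|q'-q\|\le3\eta.\tag{6.1}$$

Call an estimate $\hat p_x^n(a)$ *inaccurate* if $\|\hat p_x^n(a)-p_x(a)\|>\eta$, and set

$$W=\sum_{(x,a)}\sum_{n\ge0}\exp\{(1-\eta)\,n\,\mathbf I(\hat p_x^n(a),p_x(a))\}\ \mathbf 1\{\hat p_x^n(a)\text{ is inaccurate}\}.$$

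Each nonzero term is at least $1$, so at most $W$ estimates are inaccurate.

LEMMA 2. (i) $\mathbf EW<\infty$.

(ii) *If $t\ge\max(W,1)$, then every $F_t(x,a)$ contains a vector within $2\eta$ of $p_x(a)$.*

PROOF. Fix a pair, and write $p=p_x(a)$ and $\hat p^n=\hat p_x^n(a)$. Products below run over $S^+(x,a)$.

(i) The estimate $\hat p^n$ takes at most $(n+1)^d$ values. A value $v$ determines the counts $n_y=(n+d)v_y-1$. If the sample were drawn from $v$, these counts would have probability at most $1$. Therefore, with $C=\prod_yp_y^{-1}$,

$$\mathbf P(\hat p^n=v)\le\prod_y\Big(\frac{p_y}{v_y}\Big)^{n_y}=e^{-(n+d)\mathbf I(v,p)}\prod_y\frac{v_y}{p_y}\le Ce^{-n\mathbf I(v,p)}.$$

If $\|v-p\|>\eta$, then $\mathbf I(v,p)\ge\eta^2/2$. So the $n$th term for this pair has mean at most $C(n+1)^de^{-n\eta^3/2}$, which is summable.

(ii) Let $n=T_t(x,a)$. If $\hat p^n$ is accurate, it is itself such a vector. Otherwise take $q=(1-\eta)p+\eta\hat p^n\in\Theta(x,a)$. Then $\|q-p\|\le2\eta$, and by convexity

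$$n\,\mathbf I(\hat p^n,q)\le(1-\eta)\,n\,\mathbf I(\hat p^n,p)\le\log W\le\log t.\qquad\square$$

Let $G_k=E_k\cap\{W\le k/2\}$. Since $\sum_{k\ge1}\mathbf P(W>k/2)\le2\mathbf EW$, Proposition 2 gives

$$\sum_{k\ge2}\mathbf P(\bar G_k)<\infty.\tag{6.2}$$

The rest of the argument is pathwise. "For large $k$" will mean for all $k\ge k_0$, where $k_0$ is not random.

LEMMA 3. *For large $k$, on $G_k$, the following hold whenever $k/2\le t\le k$. The rows of $\hat P^t$ for the actions in $\mathscr D_t$ are within $3\eta$ of those of $P$, and*

$$\mathbf U_t(x,a)\ge\mathscr L_{\mathscr D_t}(x,a)-\epsilon\quad\text{for }a\in A(x),$$

$$\mathbf U_t(x,a)\le\mathscr L_{\mathscr D_t}(x,a)+\epsilon\quad\text{for }a\in D_t(x).$$

PROOF. By (4.1), $T_t(x)\ge\sqrt k$ for large $k$. The most used action at $x$ then has count at least $T_t(x)/|A(x)|\ge\ell(T_t(x))$, so the convention for empty sets is not invoked.

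Thus each $a\in D_t(x)$ has $T_t(x,a)\ge\frac14\log^2k$, and $\mathbf I(\hat P^t_x(a),q)\le4/\log k$ for $q\in F_t(x,a)$. By Pinsker's inequality, $F_t(x,a)$ has diameter at most $\eta$ for large $k$. By Lemma 2(ii), the whole of this set, including $\hat P^t_x(a)$, lies within $3\eta$ of $p_x(a)$.

Hence (6.1) applies with $P'=\hat P^t$ and $\mathscr D=\mathscr D_t$. Take $q=p_x(a)$ there. For $a\in D_t(x)$, letting $q'$ range over $F_t(x,a)$ gives the upper bound. For any $a\in A(x)$, taking $q'$ from Lemma 2(ii) gives the lower bound. □

The next proposition is the main step.

PROPOSITION 3. *For large $k$, on $G_k$, every set $D_k(x)$ contains an optimal action, and $h(P,\mathscr D_k)=h^*$.*

PROOF. Call a period $t<k$ *quiet* if

$$T_t(X_t,A_t)>\ell(k)\qquad\text{and}\qquad\ell(T_t(X_t)+1)=\ell(T_t(X_t)).$$

The first condition fails at most $\ell(k)+1$ times for each pair. The second fails at most $\ell(k)$ times for each state, because $\ell$ is nondecreasing and integer valued. So at most $c\,\ell(k)$ periods are not quiet, where $c=3\sum_x|A(x)|$.

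In a quiet period, $A_t\in D_t(X_t)$ and $A_t\notin\Gamma_1(t)$. By (3.1), $A_t$ has the largest index. Moreover $\mathscr D_{t+1}=\mathscr D_t$, since no threshold moves and the only action count that increases is already above its threshold.

Choose $\lfloor k/(2\ell(k))\rfloor$ disjoint blocks of $\ell(k)$ consecutive periods in $[k/2,k)$. All but at most $c\,\ell(k)$ of them consist of quiet periods. On such a block, $\mathscr D_t$ has a constant value $\mathscr D$. For $t$ in the block, $x=X_t$ and any $b\in A(x)$, Lemma 3 gives

$$\mathscr L_{\mathscr D}(x,A_t)+\epsilon\ \ge\ \mathbf U_t(x,A_t)\ \ge\ \mathbf U_t(x,b)\ \ge\ \mathscr L_{\mathscr D}(x,b)-\epsilon.$$

By the choice of $\epsilon$, the action $A_t\in D(x)$ maximizes $\mathscr L_{\mathscr D}(x,\cdot)$ over all of $A(x)$. On $E_k$ every state occurs in the block, so the solution of (2.1) for $\mathscr D$ also solves it for $\mathscr A$. By uniqueness $h(P,\mathscr D)=h^*$. Hence every action taken in the block is optimal.

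It follows that at each state $x$, optimal actions have been taken at least

$$\lfloor k/(2\ell(k))\rfloor-c\,\ell(k)$$

times before period $k$. For large $k$ this exceeds $|A(x)|\,\ell(k)$, so one of them belongs to $D_k(x)$. Then $(g^*,h^*)$ solves (2.1) for $\mathscr D_k$, and $h(P,\mathscr D_k)=h^*$. □

THEOREM 3. *If $\pi_0\in C_I$ and $a\notin O(x;P)$, then $\limsup_{N\to\infty}\mathbf ET_N(x,a)/\log N\le1/\mathbf K(x,a)$.*

PROOF. Suppose that $k_0\le k<N$, that $G_k$ holds, and that $(X_k,A_k)=(x,a)$. By Proposition 3 there is an optimal action $a^*\in D_k(x)$. By the same proposition and Lemma 3, (6.1) holds with $\hat h^k$ and $h^*$ as its two vectors.

The action $a$ is at least as good as $a^*$ either in estimated value, if $a\in\Gamma_1(k)$, or in index, if $a\in\Gamma_2(k)$. An index is never below the corresponding estimated value, because the confidence set contains the estimate. In both cases, therefore,

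$$\mathbf U_k(x,a)\ge r(x,a^*)+\hat P^k_x(a^*)\hat h^k\ge\mathscr L^*(x)-\epsilon.$$

So some $q\in F_k(x,a)$ has $r(x,a)+q\hat h^k\ge\mathscr L^*(x)-2\epsilon$. By (6.1), it also has $r(x,a)+qh^*\ge\mathscr L^*(x)-3\epsilon$.

Put $n=T_k(x,a)$. Either $\hat p^n_x(a)$ is inaccurate, or $\mathbf I(\hat p_x^n(a),q)\ge\mathbf K_\epsilon(x,a)$. In the latter case, $q\in F_k(x,a)$ forces $n\le\log N/\mathbf K_\epsilon(x,a)$. Different uses of $(x,a)$ have different values of $n$. Hence, for all $N\ge1$,

$$T_N(x,a)\le\frac{\log N}{\mathbf K_\epsilon(x,a)}+Z_\epsilon,\qquad Z_\epsilon=1+W+k_0+\sum_{k\ge k_0}\mathbf 1(\bar G_k).\tag{6.3}$$

The variable $Z_\epsilon$ does not depend on $N$, and it is integrable by Lemma 2(i) and (6.2). Take expectations, divide by $\log N$, and let $N\to\infty$. Then let $\epsilon\downarrow0$ and apply Lemma 1(iii). □

**7. Extensions.** The proof gives three conclusions beyond the original theorem.

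*The pure index policy.* A policy that always selects from $\Gamma_2(k)$ belongs to $C_I$, so it attains $\mathbf M(P)$ with no forced selections. Cowan, Katehakis and Pirutinsky (2019) studied this rule numerically and regarded the forced selections as mainly an aid to the analysis. We know of no earlier proof that it attains the exact constant.

*Almost sure bounds.* Applying (6.3) along a sequence $\epsilon\downarrow0$ shows that $\limsup_NT_N(x,a)/\log N\le1/\mathbf K(x,a)$ almost surely, for every nonoptimal pair and every policy in $C_I$.

*Bounded regret.* Suppose that $r(x,a)+\max_{y\in S^+(x,a)}h^*(y)<\mathscr L^*(x)$. Then $\mathbf K_\epsilon(x,a)=\infty$ for small $\epsilon$, and (6.3) bounds $\mathbf ET_N(x,a)$ uniformly in $N$. If this strict inequality holds for every nonoptimal pair, the regret is $O(1)$, which sharpens the $o(\log N)$ of Theorem 1(iii).

## Appendix A

PROOF OF LEMMA 1. (i) Let $(g,h)$ and $(g',h')$ solve (2.1), with $g\ge g'$, and let $f\in\mathscr D$ attain the maxima for $h$. Then $u=h-h'$ satisfies $u\le u+g-g'\le P(f)u$. The set where $u$ is largest is therefore closed under $P(f)$, and by irreducibility it is all of $S$. Hence $u\equiv u(1)=0$ and $g=g'$.

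For $\mathscr D=\{f\}$, (2.1) is a square linear system with a unique solution, which is continuous in the rows by Cramer's rule. For general $\mathscr D$, the solution is one of these finitely many solutions. It thus stays bounded as the relevant rows converge to those of $P$. Every limit point solves (2.1) for $P$, so uniqueness gives continuity.

(ii) If $r(x,a)+qh^*\le\mathscr L^*(x)$, then $(g^*,h^*)$ solves the unrestricted equations for $Q$. So $O(x;Q)\supseteq O(x;P)$, and $O(x;Q)\ne\{a\}$.

Conversely, suppose that $O(x;Q)\ne\{a\}$. Deleting $a$ from $A(x)$ then changes neither the solution for $P$ nor the solution for $Q$. After the deletion the two systems are identical, so their solutions coincide. The equation for $Q$ at $x$ now gives $r(x,a)+qh^*\le\mathscr L^*(x)$. This proves the formula for $\Delta\Theta(x,a)$.

Every $q\in\Delta\Theta(x,a)$ therefore has $(q-p_x(a))h^*>\phi^*(x,a)>0$. So $\|q-p_x(a)\|$ is bounded away from zero, and $\mathbf K(x,a)>0$ by Pinsker's inequality.

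(iii) Write $p=p_x(a)$. By (ii), $\mathbf K_\epsilon(x,a)\le\mathbf K(x,a)$. As $\epsilon\downarrow0$, the left side increases to a limit $\kappa$. It remains to show that $\mathbf K(x,a)\le\kappa$ when $\kappa<\infty$.

Take nearly minimizing pairs $(v,q)$ as $\epsilon\downarrow0$, and pass to a convergent subsequence. Lower semicontinuity yields a vector $q$ in the closure of $\Theta(x,a)$ with

$$\mathbf I(p,q)\le\kappa,\qquad r(x,a)+qh^*\ge\mathscr L^*(x).$$

Since $\mathbf I(p,q)$ is finite, $q\in\Theta(x,a)$. For small $\lambda>0$, the vector $q_\lambda=q+\lambda(q-p)$ also lies in $\Theta(x,a)$, and

$$r(x,a)+q_\lambda h^*\ge\mathscr L^*(x)+\lambda\phi^*(x,a)>\mathscr L^*(x).$$

By (ii), $\mathbf K(x,a)\le\mathbf I(p,q_\lambda)$. Letting $\lambda\downarrow0$ gives $\mathbf K(x,a)\le\kappa$. □
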